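\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title{An exponential threshold for P-matroids\\ in realizable uniform oriented matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear complementarity problem has exactly one solution for each right-hand side precisely when its matrix is a P-matrix. Todd's P-matroids record the sign structure behind this property. Klaus and Miyata found by computer that, for $n=3,4$, each uniform oriented matroid of rank $n$ on $2n$ elements can be relabeled and reoriented into a P-matroid, and they asked whether this is so for all $n$. We show that it fails for all sufficiently large $n$. In fact, the number of elements that forces a realizable uniform oriented matroid of rank $n$ to contain a reoriented P-matroid of rank $n$ is $2^{\Theta(n)}$. For the lower bound we prove that, if $A$ and $B$ are $n\times n$ matrices whose entries are independent standard Gaussians, then each of $B$ and $A^{-1}B$ is a P-matrix with probability $\exp(-\Theta(n^2))$. We also show that the best constant in the same-type lemma for $d+1$ point sets in $\R^d$ is $d^{-(1/2+o(1))d}$.
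\end{abstract}

\section{Introduction}
An instance of the {\it linear complementarity problem (LCP)} consists of a matrix $M\in\R^{n\times n}$ and a vector $q\in\R^n$. It asks for $w,z\in\R^n$ with
\[ w-Mz=q,\qquad w,z\ge 0,\qquad w^Tz=0. \]

\begin{defn}
A real square matrix is a {\it P-matrix} if each of its principal submatrices has positive determinant.
\end{defn}

These are exactly the matrices for which every $q$ gives a unique solution~\cite{STW57}. They include all $M$ with $x^TMx>0$ for $x\neq0$~\cite{FP62}. Pivoting on a nondegenerate LCP with a P-matrix amounts to searching for the sink of a unique-sink orientation of a cube~\cite{SW78}. For arbitrary unique-sink orientations, this search is now known to need superpolynomially many queries~\cite{BDM26}. One would therefore like to know what is special about the combinatorics of P-matrices.

\subsection*{P-matroids}
The signs of the maximal minors of $(I_n,-M)$ form an oriented matroid of rank $n$ on $2n$ elements, and they decide whether $M$ is a P-matrix. Todd~\cite{T84} carried this condition over to all oriented matroids. Those that satisfy it are the {\it P-matroids}.

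The condition refers to a pairing of the elements and to their signs. It is not clear that anything remains of it once the pairing and the signs may be chosen freely. While enumerating the orientations of the $4$-cube that come from P-matrices, Klaus and Miyata~\cite{KM} discovered that nothing remains in ranks $3$ and $4$. This led them to the following question.
\begin{quote}
{\bf Problem} (\cite[Section 4.1]{KM}){\bf :} Can each uniform oriented matroid of rank $n$ on $2n$ elements be turned into a P-matroid by relabeling and reorienting its elements?
\end{quote}
A positive answer would mean that the P-matrix property puts no restriction on the reorientation class.

\subsection*{Our contribution}
The answer is negative, even if the $2n$ elements may be selected from exponentially many. Say that an oriented matroid of rank $n$ {\it contains a P-matroid} if its restriction to some $2n$ elements becomes a P-matroid of rank $n$ after relabeling and reorientation.

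\begin{thm}\label{thm:threshold}
There are constants $1<c_0<C_0$ with the following properties.
\begin{itemize}
\item[{\rm (1)}] For all sufficiently large $n$, some realizable uniform oriented matroid of rank $n$ with at least $c_0^n$ elements contains no P-matroid. Any $2n$ of its elements give a negative answer to the problem above.
\item[{\rm (2)}] For all $n\ge2$, every realizable uniform oriented matroid of rank $n$ with at least $C_0^n$ elements contains a P-matroid.
\end{itemize}
\end{thm}

The examples in (1) are random. We call a vector or matrix {\it Gaussian} if its entries are independent standard normal variables.

\begin{thm}\label{thm:prob}
There are constants $c,C>0$ such that the following holds for all $n\ge2$. If $A,B\in\R^{n\times n}$ are independent Gaussian matrices, then both
\[ p_n:=\Pr[A^{-1}B\text{ is a P-matrix}]\quad\text{and}\quad p_n':=\Pr[B\text{ is a P-matrix}] \]
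lie between $e^{-Cn^2}$ and $e^{-cn^2}$.
\end{thm}

Up to signs, a realizable P-matroid is a family of $n$ pairs of vectors whose transversals all have the same orientation. With large blocks in place of pairs, this is the subject of the {\it same-type lemma} of B\'ar\'any and Valtr~\cite{BV98}. Let $\tau(d)$ be the largest number with the following property. Whenever $X_1,\dots,X_{d+1}\subset\R^d$ are disjoint nonempty finite sets whose union is in general position, there are $Y_i\subseteq X_i$ with $|Y_i|\ge\tau(d)|X_i|$ such that all tuples in $Y_1\times\dots\times Y_{d+1}$ have the same orientation.

\begin{thm}\label{thm:sametype}
There is a constant $c_1>0$ such that, for all $d\ge1$,
\[ \Big(\frac{c_1}{d}\Big)^{d/2}\le\tau(d)\le\Big(\frac{2\ln(2d+2)}{d+1}\Big)^{d/2}. \]
\end{thm}

Thus blocks of linear size cost a superexponential factor, whereas pairs cost only an exponential one.

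\subsection*{Related work}
Characterizations of P-matroids are given in~\cite{T84,FFK11}, and their complementarity problem is studied in~\cite{BW23}. We know of no progress on the problem above since~\cite{KM}.

A symmetric matrix is a P-matrix if and only if it is positive definite. In the Gaussian orthogonal ensemble this has probability $\exp(-\Theta(n^2))$~\cite{BG97,DM06}. That result rests on the joint law of the eigenvalues, which do not determine the P-matrix property in the nonsymmetric case. Changing signs of columns shows $p_n,p_n'\le2^{-n}$, and we know of no published bound of smaller order. Any bound $2^{-O(n)}$ is too weak for Theorem~\ref{thm:threshold}, since $2n$ elements have $n^{\Theta(n)}$ pairings.

Bukh and Vasileuski~\cite{BV23} proved that the same-type constant for $m$ sets in $\R^d$ lies between $d^{-50d^3}m^{-d^2}$ and $d^dm^{-d}$. For $m=d+1$, this upper bound exceeds $1/e$. The best lower bound on $\tau(d)$ known to us is $2^{-O(d^2\log d)}$, from the density theorem of Fox, Pach, and Suk~\cite{FPS16}. Our upper bound on $\tau(d)$ is in the spirit of Karasev et al.~\cite{KKPPT15}, who used solid angles to bound the constant in Pach's selection theorem.

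\section{Preliminaries on P-matroids}
Our proofs involve only realizable oriented matroids; see~\cite{BLSWZ99} for the general theory. Write $[n]:=\{1,\dots,n\}$. Vectors $x_1,\dots,x_N$ spanning $\R^n$ {\it realize} the oriented matroid of rank $n$ with chirotope
\[ \chi(i_1,\dots,i_n)=\sgn\det(x_{i_1},\dots,x_{i_n}), \]
taken up to a global sign. It is {\it uniform} if the vectors are in {\it general position}, that is, if any $n$ of them are linearly independent. Restriction, relabeling, and reorientation correspond to omitting, permuting, and negating vectors. Nonsingular linear maps and positive rescalings of the vectors leave the oriented matroid unchanged.

\begin{defn}[\cite{T84}]\label{defn:pmatroid}
An oriented matroid of rank $n$ on $[2n]$ is a {\it P-matroid} if $\chi(j_1,\dots,j_n)$ is nonzero whenever $j_i\in\{i,i+n\}$ for all $i$, and changes sign when a single $j_i$ is replaced by the other member of $\{i,i+n\}$.
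\end{defn}

Let $\mathcal D_n$ be the set of diagonal $n\times n$ matrices with entries in $[-1,1]$. We identify it with the cube $[-1,1]^n$. The {\it measure} of a subset is its volume divided by $2^n$.

\begin{defn}
A matrix $T\in\R^{n\times n}$ is {\it admissible} if $\det(I+TD)>0$ for all $D\in\mathcal D_n$.
\end{defn}

Setting entries of $D$ to zero shows that principal submatrices of admissible matrices are admissible. The following equivalences are known; for (D), see Rump~\cite{R03}.

\begin{prop}\label{prop:equiv}
For $A=(a_1,\dots,a_n)$ and $B=(b_1,\dots,b_n)$ in $\R^{n\times n}$, the following are equivalent.
\begin{itemize}
\item[{\rm (A)}] The columns of $(A,-B)$ realize a P-matroid.
\item[{\rm (B)}] The determinants $\det(x_1,\dots,x_n)$ with $x_i\in\{a_i,b_i\}$ are nonzero and have the same sign.
\item[{\rm (C)}] $A$ is nonsingular and $A^{-1}B$ is a P-matrix.
\item[{\rm (D)}] $A+B$ is nonsingular and $(A+B)^{-1}(B-A)$ is admissible.
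\end{itemize}
\end{prop}
\begin{proof}
Condition (B) restates Definition~\ref{defn:pmatroid}. Dividing the determinants in (B) by $\det A$ gives the principal minors of $A^{-1}B$. Finally, $\det(A+B+(B-A)D)$ is affine in each entry of $D$. It thus has a constant nonzero sign on $\mathcal D_n$ if and only if it has one on the vertices, where its values are $2^n$ times the determinants in (B).
\end{proof}

We call $(A,B)$ a {\it P-pair} if these conditions hold.

\subsection{Facts from probability and convexity}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. A matrix $N$ with $h$ columns satisfies
\begin{equation}\label{eq:amgm}
\det(N^TN)\le(\|N\|_F^2/h)^h
\end{equation}
by the AM--GM inequality. We also use four standard facts.
\begin{itemize}
\item[(F1)] A Gaussian vector $g\in\R^m$ satisfies $\Pr[\|g\|^2>8m]\le e^{-m}$. This follows from $\E e^{\|g\|^2/4}=2^{m/2}$.
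\item[(F2)] A normal variable $\xi$ with any mean and with variance $\sigma^2>0$ satisfies $\E|\xi|^{-1/2}\le2\sigma^{-1/2}$. This follows from $\Pr[|\xi|\le t\sigma]\le t$.
\item[(F3)] A Gaussian matrix $G\in\R^{n\times n}$ satisfies $\E\|G\|\le2\sqrt n$~\cite{DS01} and $\E|\det G|^{-1/2}\le2^n(n!)^{-1/4}$. For the latter, $|\det G|$ is distributed as the product of the norms of independent Gaussian vectors in $\R^1,\dots,\R^n$. For Gaussian $g\in\R^j$ we have $\|g\|\ge\sqrt j\,|g_1\cdots g_j|^{1/j}$, so $\E\|g\|^{-1/2}\le2j^{-1/4}$ by (F2) and Jensen's inequality.
\item[(F4)] (Blaschke--Santal\'o inequality~\cite{S14}.) Let $K=-K\subset\R^k$ be a convex body with polar $K^\circ$. Then $\vol K\cdot\vol K^\circ$ is at most the squared volume of the unit ball, and hence at most $(2\pi e/k)^k$.
\end{itemize}

\section{Configurations without P-matroids}
In this section we prove the upper bounds in Theorem~\ref{thm:prob} and deduce Theorem~\ref{thm:threshold}(1). The argument has five steps.
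\begin{enumerate}
\item Bound the volume of the set of rows that can border an admissible matrix, given the bordering column.
\item Show that this bound is strong for almost all Gaussian columns.
\item Apply it to linearly many borders of one submatrix, which bounds $p_n$.
\item Pass from $p_n$ to $p_n'$.
\item Take a union bound over restrictions, relabelings, and reorientations.
\end{enumerate}

\subsubsection*{Step 1.}
For an admissible $T\in\R^{k\times k}$ and $\gamma\in\R^k$, let
\[ R(T,\gamma):=\Big\{\rho\in\R^k \;\Big|\; \begin{pmatrix}T&\gamma\\ \rho^T&t\end{pmatrix}\text{ is admissible for some }t\in\R\Big\}. \]

\begin{prop}\label{prop:volume}
Let $T$ be admissible, $\omega>0$, and $w(D):=(I+TD)^{-1}\gamma$. Suppose that $\prod_{i}|w_i(D)|\ge\omega^k$ on a subset of $\mathcal D_k$ of measure at least $1/2$. Then
\[ \vol R(T,\gamma)\le16\Big(\frac{2\pi e}{k\omega}\Big)^k. \]
\end{prop}
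\begin{proof}
Put $y(D):=Dw(D)$ and let $K$ be the convex hull of the points $\pm y(D)$, $D\in\mathcal D_k$. If $\widehat T$ is the bordered matrix and $\widehat D=\diag(D,\delta)$, then the Schur complement formula gives
\[ \det(I+\widehat T\widehat D)=\det(I+TD)\,\big(1+\delta(t-\rho^Ty(D))\big). \]
Suppose that $\widehat T$ is admissible. Taking $\delta=\pm1$ shows $|t-\rho^Ty(D)|<1$ for all $D$, and $D=0$ gives $|t|<1$. Hence $|\rho^Ty(D)|<2$ for all $D$. This proves $R(T,\gamma)\subsete2K^\circ$.

Next, we bound $\vol K$ from below. Since $w=\gamma-Ty$ and $y_i=D_{ii}w_i$, the map $D\mapsto y(D)$ is injective on the set where no $w_i(D)$ vanishes. Differentiating $y=D(\gamma-Ty)$ with respect to the entries of $D$ shows that its Jacobian matrix is $(I+DT)^{-1}\diag(w)$. The absolute Jacobian determinant is therefore
\[ \frac{\prod_i|w_i(D)|}{\det(I+TD)}. \]
The denominator is positive and affine in each entry of $D$, so its mean over $\mathcal D_k$ is its value $1$ at $D=0$. By Markov's inequality, it is at most $4$ on a set of measure at least $3/4$. The Jacobian is thus at least $\omega^k/4$ on a set of measure at least $1/4$, and so $\vol K\ge2^k\omega^k/16$. Now (F4) bounds $\vol(2K^\circ)$ as claimed.
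\end{proof}

\subsubsection*{Step 2.}
In Step 3, the row $\rho$ will have density at most $(5\sqrt k)^k$. Proposition~\ref{prop:volume} is then useful once $\omega\sqrt k$ exceeds a large constant. We gain this constant by splitting the coordinates into blocks.

Let $k=rs$ with $r,s\in\mathbb N$, and let $U_0,V_0\in\R^{k\times k}$. Call $q\in\R^k$ {\it good} for $(U_0,V_0)$ if, for a set of $D\in\mathcal D_k$ of measure at least $1/2$, the matrix $U_0+V_0D$ is nonsingular and
\begin{equation}\label{eq:good}
\prod_{i=1}^k\big|\big((U_0+V_0D)^{-1}q\big)_i\big|\ge(64\sqrt s)^{-k}.
\end{equation}

\begin{prop}\label{prop:good}
Let $U_0,V_0$ be independent Gaussian matrices. With probability at least $1-4re^{-s^2}$, the vectors that are not good for $(U_0,V_0)$ form a set of Gaussian measure at most $4r2^{-s}$.
\end{prop}
\begin{proof}
Partition $[k]$ into $r$ blocks of size $s$. Consider a nonsingular matrix $F\in\R^{k\times k}$ and a block $S$, and let $F_S$ consist of the columns indexed by $S$. Let the rows of $Q\in\R^{s\times k}$ be an orthonormal basis of the orthogonal complement of the other columns. Put $\Delta_S(F):=|\det(QF_S)|$. Call $D$ {\it regular} if $F=U_0+V_0D$ is nonsingular and $\Delta_S(F)\le(4\sqrt s)^s$ for every block $S$.

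First, fix $D$. The columns of $F$ are independent Gaussian vectors scaled by factors in $[1,\sqrt2]$. Given the columns outside $S$, the matrix $QF_S$ is a Gaussian $s\times s$ matrix with its columns scaled in the same way. By (F1), $\|QF_S\|_F^2\le16s^2$ except with probability $e^{-s^2}$. By~\eqref{eq:amgm}, $D$ is then regular except with probability $re^{-s^2}$. Fubini's theorem and Markov's inequality show that, with probability at least $1-4re^{-s^2}$, the regular $D$ have measure at least $3/4$. Fix $U_0,V_0$ for which this holds.

Secondly, fix a regular $D$, let $q$ be Gaussian, and put $w:=F^{-1}q$. For a block $S$ we have $w_S=(QF_S)^{-1}Qq$. So $w_S$ is a normal vector whose covariance matrix has determinant $\Delta_S(F)^{-2}$. Expose its coordinates one by one. Their conditional standard deviations are constants with product $\Delta_S(F)^{-1}$. Repeated use of (F2) gives
\[ \E\prod_{i\in S}|w_i|^{-1/2}\le2^s\Delta_S(F)^{1/2}\le2^s(4\sqrt s)^{s/2}. \]
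Hence $\prod_{i\in S}|w_i|<(64\sqrt s)^{-s}$ has probability at most $2^s16^{-s/2}=2^{-s}$, and \eqref{eq:good} fails with probability at most $r2^{-s}$.

If $q$ is not good, then~\eqref{eq:good} fails on a set of regular $D$ of measure more than $1/4$. By Markov's inequality, this has probability at most $4r2^{-s}$.
\end{proof}

\subsubsection*{Step 3.}
One border gives only a factor $e^{-\Omega(n)}$. We use linearly many at once.

\begin{prop}\label{prop:upper}
There is a constant $c>0$ such that $p_n\le e^{-cn^2}$ for all $n\ge1$.
\end{prop}
\begin{proof}
Negating $b_1$ destroys a P-pair, so $p_n\le1/2$. We may therefore assume that $n$ is large. Put
\[ r:=2^{28},\qquad s:=\lfloor n/(2r)\rfloor,\qquad k:=rs,\qquad h:=k/2, \]
so that $2k\le n\le3k$. The matrices $U:=(A+B)/\sqrt2$ and $V:=(B-A)/\sqrt2$ are independent and Gaussian. By Proposition~\ref{prop:equiv}, $p_n$ is the probability that $T:=U^{-1}V$ is admissible.

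Multiply $U$ and $V$ on the left by an orthogonal matrix that depends only on the last $n-k$ columns of $U$ and makes their first $k$ entries zero. This changes neither $T$ nor $\|U\|_F$. With upper left blocks of size $k\times k$, we now have
\[ U=\begin{pmatrix}U_{11}&0\\U_{21}&U_{22}\end{pmatrix},\qquad V=\begin{pmatrix}V_{11}&V_{12}\\V_{21}&V_{22}\end{pmatrix}. \]
The seven named blocks are independent, and all but $U_{22}$ are Gaussian. The corresponding blocks of $T$ satisfy
\[ T_{11}=U_{11}^{-1}V_{11},\qquad T_{12}=U_{11}^{-1}V_{12},\qquad T_{21}=U_{22}^{-1}(V_{21}-U_{21}T_{11}). \]
For $j\in[k]$, let $q_j$ and $\gamma_j$ be the $j$th columns of $V_{12}$ and $T_{12}$, and let $\rho_j^T$ be the $j$th row of $T_{21}$. If $T$ is admissible, then so is $T_{11}$, and $\rho_j\in R(T_{11},\gamma_j)$ for all $j$. Note also that
\begin{equation}\label{eq:w}
(I+T_{11}D)^{-1}\gamma_j=(U_{11}+V_{11}D)^{-1}q_j .
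\end{equation}

The vectors $q_1,\dots,q_k$ are independent of each other and of $(U_{11},V_{11})$. By (F1) and Proposition~\ref{prop:good}, outside an event of probability
\begin{equation}\label{eq:errors}
e^{-n^2}+4re^{-s^2}+2^k(4r2^{-s})^{h},
\end{equation}
we have $\|U\|_F^2\le8n^2$ and at least $h$ of the $q_j$ are good for $(U_{11},V_{11})$. Condition on values of $U,V_{11},V_{12}$ for which this holds and $T_{11}$ is admissible. Let $J$ be a set of $h$ indices with good $q_j$. By~\eqref{eq:w} and Proposition~\ref{prop:volume},
\[ \vol R(T_{11},\gamma_j)\le16\,(1100\sqrt s/k)^k\qquad\text{for all }j\in J. \]

It remains to use the randomness of $V_{21}$. Let $W$ consist of the rows of $U_{22}^{-1}$ indexed by $J$, and $N$ of the columns of $U_{22}$ indexed by $J$. Then $WN=I_h$. The Cauchy--Binet formula and the Cauchy--Schwarz inequality give $1\le\det(WW^T)\det(N^TN)$. By~\eqref{eq:amgm},
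\[ \det(WW^T)^{-1}\le(8n^2/h)^h\le(144k)^h. \]
The matrix with rows $\rho_j^T$, $j\in J$, is a fixed translate of $WV_{21}$. Its $k$ columns are independent normal vectors with covariance $WW^T$. Its density is thus at most $(144k/2\pi)^{hk/2}\le(5\sqrt k)^{hk}$. So the conditional probability that $T$ is admissible is at most
\[ (5\sqrt k)^{hk}\prod_{j\in J}\vol R(T_{11},\gamma_j)\le\big(16\,(5500/\sqrt r)^k\big)^h\le2^{-kh}. \]
This bound and all terms of~\eqref{eq:errors} are $e^{-\Omega(n^2)}$.
\end{proof}

\subsubsection*{Step 4.}
A small Schur complement of one Gaussian matrix is distributed almost like a quotient of two. This lets us transfer the bound.

\begin{prop}\label{prop:iid}
We have $p_n'=\exp(-\Theta(n^2))$.
\end{prop}
\begin{proof}
Since $0<p_n'\le1/2$, we may assume that $n$ is large. Let $c$ be as in Proposition~\ref{prop:upper}. Put $\ell:=\lfloor\theta n\rfloor$ and $m:=n-2\ell-1$, where the constant $\theta\in(0,1/4)$ is so small that $n/m\le e^c$ for large $n$.

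Let the rows of $Q\in\R^{\ell\times n}$ be a uniformly random orthonormal basis of the orthogonal complement of $b_{\ell+1},\dots,b_n$. As a function of $x_1,\dots,x_\ell$, the determinant $\det(x_1,\dots,x_\ell,b_{\ell+1},\dots,b_n)$ is a nonzero multiple of $\det(Qx_1,\dots,Qx_\ell)$. Hence, if $(I,B)$ is a P-pair, then so is $(Z,G)$, where
\[ Z:=(Qe_1,\dots,Qe_\ell),\qquad G:=(Qb_1,\dots,Qb_\ell). \]
Here $G$ is Gaussian and independent of $Z$, and $Z$ is distributed as a corner of a Haar orthogonal matrix. The density of $Z$ on $\{\|Z\|<1\}$ is~\cite{E89}
\[ \pi^{-\ell^2/2}\prod_{j=1}^{\ell}\frac{\Gamma((n-j+1)/2)}{\Gamma((n-\ell-j+1)/2)}\cdot\det(I-Z^TZ)^{m/2}\le\Big(\frac n{2\pi}\Big)^{\ell^2/2}e^{-m\|Z\|_F^2/2}, \]
where we used $\Gamma(x+a)\le(x+a)^a\Gamma(x)$. The right-hand side is $(n/m)^{\ell^2/2}$ times the density of a Gaussian matrix divided by $\sqrt m$. Positive scaling preserves P-pairs, so
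\[ p_n'\le(n/m)^{\ell^2/2}p_\ell\le e^{-c\ell^2/2}. \]

For the lower bound, let $B'$ be $B$ with its diagonal set to zero. Jensen's inequality and (F3) give $\E\|B'\|\le2\sqrt n$, so $\|B'\|\le4\sqrt n$ with probability at least $1/2$. Independently, all diagonal entries exceed $4\sqrt n$ with probability $e^{-O(n^2)}$. When both events occur, $x^TBx>0$ for all $x\ne0$, and $B$ is a P-matrix.
\end{proof}

\subsubsection*{Step 5.}
\begin{proof}[Proof of Theorem~\ref{thm:threshold}(1)]
Let $c$ be as in Proposition~\ref{prop:upper}, and take $N:=\lceil e^{cn/4}\rceil$ independent Gaussian vectors in $\R^n$. They are in general position almost surely. There are at most $(2N)^{2n}$ ways to choose $2n$ distinct vectors with an order and with signs. Each choice is a Gaussian $n\times2n$ matrix, and so realizes a P-matroid with probability $p_n$. The probability that some choice does is at most
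\[ (2N)^{2n}e^{-cn^2}\le16^ne^{-cn^2/2}, \]
which tends to zero.
\end{proof}

\section{P-matroids in large configurations}
We now prove Theorem~\ref{thm:threshold}(2), the lower bound on $p_n$, and Theorem~\ref{thm:sametype}. Throughout, $n\ge2$. We rely on two published results.

\begin{thm}[Forster~\cite{F02}]\label{thm:forster}
Any $N\ge n$ vectors in general position in $\R^n$ can be transformed, by a nonsingular linear map and positive rescalings, into unit vectors with $\sum_xxx^T=(N/n)I$.
\end{thm}

\begin{thm}[Gurvits~\cite{G06}]\label{thm:gurvits}
Let $\Sigma_1,\dots,\Sigma_n\in\R^{n\times n}$ be symmetric positive semidefinite matrices of trace $1$ with sum $I$. Then the coefficient of $t_1\cdots t_n$ in $\det(\sum_it_i\Sigma_i)$ is at least $n!/n^n$.
\end{thm}

Call $A\in\R^{n\times n}$ {\it fat} if its columns are unit vectors and $|\det A|\ge3^{-n}$.

\begin{prop}\label{prop:fat}
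If $a_1,\dots,a_n$ are independent random unit vectors with $\sum_i\E a_ia_i^T=I$, then $A=(a_1,\dots,a_n)$ is fat with probability at least $e^{-n}/2$.
\end{prop}
\begin{proof}
The coefficient in Theorem~\ref{thm:gurvits} is linear in each $\Sigma_i$, and it equals $(\det A)^2$ for $\Sigma_i=a_ia_i^T$. Hence $\E(\det A)^2\ge n!/n^n\ge e^{-n}$. Since $|\det A|\le1$, the probability is at least $e^{-n}-9^{-n}\ge e^{-n}/2$.
\end{proof}

A fat matrix may have an exponentially small singular value. We therefore measure distances in the norm that the matrix itself defines.

\begin{prop}\label{prop:packing}
Let $Y\in\R^{n\times n}$ be nonsingular with $\|Y\|_F^2\le n$, and let $0<\varepsilon\le1$. A set of unit vectors in which any two distinct members satisfy $\|Y^{-1}(x-x')\|>\varepsilon$ has at most $(4/\varepsilon)^n/|\det Y|$ members.
\end{prop}
\begin{proof}
Let $\mathbb B$ be the unit ball. The ellipsoids $x+(\varepsilon/2)Y\mathbb B$ are disjoint and lie in $\mathbb B+Y\mathbb B\subseteq\sqrt2(I+YY^T)^{1/2}\mathbb B$. The trace of $I+YY^T$ is at most $2n$, so the last ellipsoid has volume at most $2^n\vol\mathbb B$. Comparing volumes gives the claim.
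\end{proof}

\begin{prop}\label{prop:cells}
Fix $i\in[n]$ and unit vectors $a_j$ for $j\neq i$. Let $A(a)$ be the matrix with these columns and with $i$th column $a$. For $0<\varepsilon\le1$, the set $\{a\mid A(a)\text{ is fat}\}$ can be partitioned into at most $(4800/\varepsilon)^{n+1}$ classes such that
\[ \|A(a)^{-1}(a-a')\|\le\varepsilon\quad\text{whenever $a$ and $a'$ are in the same class.} \]
\end{prop}
\begin{proof}
Assume that the set is nonempty, fix a member $a_0$, and let $Y:=A(a_0)$. Take a maximal subset whose pairwise distances in the norm $\|Y^{-1}\cdot\|$ exceed $\varepsilon/4$. By Proposition~\ref{prop:packing}, it has at most $(48/\varepsilon)^n$ members. Assign each $a$ to a nearest one. Also divide $[-1,1]$ into at most $3\cdot100^n/\varepsilon$ intervals of length at most $\varepsilon100^{-n}$, and assign $a$ to the interval containing $\det A(a)$. The two assignments together define the classes, and their number is as claimed.

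Let $a,a'$ be in one class, and put $z:=Y^{-1}(a-a')$ and $\zeta:=Y^{-1}a$. Then $\|z\|\le\varepsilon/2$. Cramer's rule and Hadamard's inequality give
\[ |z_i|\le3^n\varepsilon100^{-n},\qquad|\zeta_i|\ge3^{-n},\qquad\|\zeta-e_i\|\le2\sqrt n\,3^n. \]
Since $Y^{-1}A(a)=I+(\zeta-e_i)e_i^T$, we have
\[ A(a)^{-1}(a-a')=z-\frac{z_i}{\zeta_i}(\zeta-e_i). \]
The norm of this vector is at most $\varepsilon/2+2\sqrt n\,(27/100)^n\varepsilon\le\varepsilon$.
\end{proof}

By Proposition~\ref{prop:equiv}, the next statement implies Theorem~\ref{thm:threshold}(2).

\begin{thm}\label{thm:pairs}
There is a constant $C_0$ such that every set $X$ of $N\ge C_0^n$ vectors in general position in $\R^n$ contains $2n$ distinct vectors that are the columns of a P-pair.
\end{thm}

We choose $A$ at random and find a nearby partner $b_i$ for each column $a_i$. Few vectors are isolated in a fixed norm, but the norm we need depends on $A$. We therefore use a noisy copy of it, which reveals little about any single column. This use of noise is familiar from adaptive data analysis~\cite{DFHPRR15}, and the matrices $H_i$ below act as a barrier in the manner of~\cite{BSS12}.

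\begin{proof}
Normalize $X$ by Theorem~\ref{thm:forster}, and fix an order on it. Draw the columns $a_1,\dots,a_n$ of $A$ independently and uniformly from $X$. Let $G$ be an independent Gaussian matrix, and put
\[ Z:=G/(8\sqrt n),\qquad Y:=AZ. \]
By (F3) and Markov's inequality, each of the events $\|G\|\le8\sqrt n$ and $|\det G|\ge\sqrt{n!}/(16\cdot4^n)$ has probability at least $3/4$. Let $\mathcal G$ be the event that both occur and $A$ is fat. By Proposition~\ref{prop:fat}, $\Pr[\mathcal G]\ge e^{-n}/4$. On $\mathcal G$, we have $\|Z\|\le1$ and
\begin{equation}\label{eq:Y}
\|Y\|_F^2\le n,\qquad|\det Y|\ge700^{-n}.
\end{equation}

\smallskip\noindent{\it Choice of the partners.}
Suppose that $Y$ satisfies~\eqref{eq:Y}, and put $H_0:=YY^T$. In round $i=1,\dots,n$, let $b_i$ be the first vector of $X\setminus\{a_i\}$ for which $v_i:=b_i-a_i$ satisfies
\[ v_i^TH_{i-1}^{-1}v_i\le1/2, \]
and put $H_i:=H_{i-1}-v_iv_i^T$. If there is no such vector, the round fails and we stop. After a successful round, $H_i$ is positive definite and $\det H_i\ge\frac12\det H_{i-1}$.

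Suppose that $\mathcal G$ occurs and all rounds succeed. Then
\[ (B-A)(B-A)^T=YY^T-H_n\prec YY^T\preceq AA^T. \]
So $\|A^{-1}B-I\|<1$. Hence $x^TA^{-1}Bx>0$ for all $x\neq0$, and $(A,B)$ is a P-pair. Its $2n$ columns are distinct: $a_i\ne b_i$ by construction, and columns with different indices are linearly independent by Proposition~\ref{prop:equiv}(B).

\smallskip\noindent{\it Probability of failure.}
Let $L_i$ be the set of $x\in X$ with $(x-x')^TH_{i-1}^{-1}(x-x')>1/2$ for all other $x'\in X$. Put $L_i:=\emptyset$ if~\eqref{eq:Y} is violated or an earlier round has failed. Round $i$ fails exactly when $a_i\in L_i$. The set $L_i$ is determined by $Y$ and $a_1,\dots,a_{i-1}$. Apply Proposition~\ref{prop:packing} to $H_{i-1}^{1/2}$ with $\varepsilon=1/\sqrt2$. This gives
\[ |L_i|\le(4\sqrt2)^n\,2^{n/2}\,700^n=5600^n. \]

Condition on all $a_j$ with $j\ne i$, so that $L_i=L_i(Y)$. If $a_i=a$ and $A(a)$ is fat, then $Y$ has the density
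\[ f_a(Y)=\kappa\,|\det A(a)|^{-n}\exp\big(-32n\|A(a)^{-1}Y\|_F^2\big), \]
where $\kappa$ depends only on $n$. Take the partition of Proposition~\ref{prop:cells} with $\varepsilon=1/2$, and let $\mathcal R$ contain one representative of each class. If $a'$ represents $a$, then $A(a')^{-1}A(a)=I+ze_i^T$ with $\|z\|\le1/2$. Hence $|\det A(a)|\ge\frac12|\det A(a')|$. Moreover, if $Z=A(a)^{-1}Y$ satisfies $\|Z\|\le1$, then
\[ \|A(a')^{-1}Y\|_F^2=\|Z\|_F^2+2e_i^TZZ^Tz+\|z\|^2\|Z^Te_i\|^2\le\|Z\|_F^2+\tfrac54. \]
So $f_a(Y)\le(2e^{40})^nf_{a'}(Y)$ on $\mathcal G$. The conditional probability that $\mathcal G$ occurs and $a_i\in L_i$ is therefore at most
\[ \frac1N\int|L_i(Y)|\,(2e^{40})^n\sum_{a'\in\mathcal R}f_{a'}(Y)\,dY\le\frac{5600^n\,(2e^{40})^n\,9600^{n+1}}{N}. \]
If $C_0$ is large enough, this is less than $e^{-n}/(4n)$. Summing over $i$, we see that with positive probability $\mathcal G$ occurs and no round fails.
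\end{proof}

The following consequence, together with Propositions~\ref{prop:upper} and~\ref{prop:iid}, completes the proof of Theorem~\ref{thm:prob}.

\begin{cor}
Let the $2n$ columns of $A$ and $B$ be independent samples from one distribution on $\R^n$ under which every linear hyperplane has probability zero. Then $(A,B)$ is a P-pair with probability at least $e^{-Cn^2}$, where $C$ is an absolute constant.
\end{cor}
\begin{proof}
Take $N=\lceil C_0^n\rceil$ samples. Almost surely they are in general position, and then some ordered $2n$-tuple of distinct samples is a P-pair. There are at most $N^{2n}$ such tuples, each distributed as $(A,B)$. So the probability is at least $N^{-2n}$.
\end{proof}

\subsection{Blocks in place of pairs}
Let $n=d+1$. We identify a point $x\in\R^d$ with the ray through $(x,1)\in\R^n$, so that orientations become signs of determinants.

\begin{proof}[Proof of Theorem~\ref{thm:sametype}]
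First, we prove the lower bound. It is enough to treat sets $X_i$ of equal size, by replacing points with tight clouds~\cite[Lemma 5]{BV23}. Apply Theorem~\ref{thm:forster} to their union, and draw $a_i\in X_i$ independently and uniformly. By Proposition~\ref{prop:fat}, $A$ is fat with probability at least $e^{-n}/2$. Put
\[ \varepsilon:=\frac1{2\sqrt n},\qquad\eta:=\frac{e^{-n}}{4n}\Big(\frac{\varepsilon}{4800}\Big)^{n+1}. \]
For fat $A$, consider the partition of Proposition~\ref{prop:cells} determined by the columns other than $a_i$. Let $Y_i$ consist of the points of $X_i$ in the class of $a_i$.

Given the other columns, the classes with fewer than $\eta|X_i|$ points of $X_i$ cover a fraction of at most $e^{-n}/(4n)$ of $X_i$. Hence some fat $A$ has $|Y_i|\ge\eta|X_i|$ for all $i$. Every $A'\in Y_1\times\dots\times Y_n$ then satisfies $\|A^{-1}A'-I\|_F\le\varepsilon\sqrt n=1/2$, so $\det A'$ has the sign of $\det A$. Thus $\tau(d)\ge\eta\ge(c_1/d)^{d/2}$ for a suitable $c_1$.

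Secondly, we prove the upper bound. Let $\sigma$ be the uniform probability measure on the sphere $S^{n-1}$, and identify $\R^d$ with the open upper hemisphere. Let each $X_i$ consist of $N$ independent uniform points of this hemisphere. For a distribution with a density, empirical measures converge almost surely, uniformly over convex sets~\cite{R62}. So we may assume that every convex set $K$ contains at most $(2\sigma(K)+o(1))N$ points of each $X_i$, as $N\to\infty$.

Suppose that nonempty sets $Y_i\subseteq X_i$ have transversals of a single orientation, and let $K_i$ be the convex hull of $Y_i$. By multilinearity, every transversal of $K_1,\dots,K_n$ has nonzero determinant. No linear hyperplane therefore meets all the $K_i$. This means that the $2n$ sets $\pm K_i^-$ cover the sphere, where
\[ K_i^-:=\{\nu\in S^{n-1}\mid\nu^Ty<0\text{ for all }y\in K_i\}. \]
Fix $i$ with $\sigma(K_i^-)\ge1/(2n)$. Let $\varphi\le\pi/2$ be the angular radius of a cap of measure $\sigma(K_i)$. The set $K_i^-$ is the complement of the closed $\pi/2$-neighborhood of $K_i$. Among sets of given measure, caps have the smallest neighborhoods. This isoperimetric inequality and the usual bound for caps (see~\cite{B97} for both) give
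\[ \frac1{2n}\le\sigma(K_i^-)\le\sigma\{\nu\mid\nu_1\ge\sin\varphi\}\le e^{-n\sin^2\varphi/2}. \]
Hence $\sin^2\varphi\le2\ln(2n)/n$. On the other hand, the substitution $\sin t=\sin\varphi\sin u$ shows that
\[ 2\sigma(K_i)=\frac{\int_0^\varphi\sin^{d-1}t\,dt}{\int_0^{\pi/2}\sin^{d-1}u\,du}\le\sin^d\varphi. \]
So $|Y_i|/N\le(2\ln(2n)/n)^{d/2}+o(1)$, and we let $N\to\infty$.
\end{proof}

\subsection{Other consequences}
The threshold can be stated without oriented matroids.

\begin{cor}
The least $N$ such that any $N$ points in general position in $\R^d$ span $d+1$ segments not all met by one hyperplane is $2^{\Theta(d)}$.
\end{cor}
\begin{proof}
Let $n=d+1$. By multilinearity, no hyperplane meets all the segments $[x_i,y_i]$ if and only if the vectors $(x_i,1)$ and $(y_i,1)$ form a P-pair. The upper bound is thus Theorem~\ref{thm:pairs}. For the lower bound, divide each vector of Step 5 by its last coordinate. This changes the oriented matroid only by a reorientation.
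\end{proof}

A Gaussian configuration of $2n$ vectors does not even have a large P-matroid as a minor. Recall that a minor of rank $k$ on $2k$ elements is realized by projecting $2k$ of the vectors along $n-k$ others.

\begin{cor}
There is a constant $C_1$ such that, with probability tending to $1$, no minor of rank at least $C_1\sqrt n$ of the oriented matroid of a Gaussian $n\times2n$ matrix can be relabeled and reoriented into a P-matroid.
\end{cor}
\begin{proof}
There are at most $9^n$ minors of rank $k$ on $2k$ elements, and each has at most $(4k)^{2k}$ relabelings with signs. Each of these is realized by a Gaussian $k\times2k$ matrix. For large $C_1$, the sum $\sum_{k\ge C_1\sqrt n}9^n(4k)^{2k}e^{-ck^2}$ tends to zero.
\end{proof}

\subsection{Conclusions}
In large rank, the P-matrix property does restrict the reorientation class, in contrast to ranks $3$ and $4$. For realizable uniform oriented matroids, exponentially many elements are necessary and sufficient to force a P-matroid. Our constants are far from optimal, and three questions remain open.
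\begin{itemize}
\item What is the smallest rank in which the problem of Klaus and Miyata has a negative answer? Our proof gives neither a reasonable bound nor an explicit example.
\item Does Theorem~\ref{thm:threshold}(2) hold without realizability? Erd\H{o}s's theorem on complete $n$-partite hypergraphs~\cite{E64} gives only a doubly exponential bound.
\item Do $n^{-2}\ln p_n$ and $n^{-2}\ln p_n'$ converge, and to what?
\end{itemize}

\end{document}
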